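# Global Convergence and Evaluation Complexity of a Newton Type Method for Finite Dimensional Lavrentiev Regularization under Local Range Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the projected Lavrentiev regularization of an ill-posed equation $F(x)=f$ with solution $\hat x$ and noise level $\delta$. The operator is monotone and differentiable on a sufficiently large ball, and its derivative satisfies a local range invariance condition with a known constant $k_0$. George and Pareth (2012) proved quartic convergence of a two step Newton method when $k_0\|x_0-\hat x\|$ is small, $x_0$ being the initial guess. We remove this restriction by a continuation rule. If $\|x_0-\hat x\|\le\rho$ and the regularization parameter $\alpha$ dominates the noise and discretization levels, quartic convergence begins after $O(k_0^2(\rho+1)^2)$ evaluations of $(F,F')$, independently of $\alpha$ and of the dimension. Among deterministic methods whose evaluation count is uniform in these two quantities, the quadratic dependence on $k_0\rho$ is optimal up to a squared logarithm. For sufficiently small noise and discretization errors, an adaptive version attains the order optimal error, plus a multiple of the projection error of $\hat x$, with $\log_2\ln(1/\delta)+O(1)$ further evaluations.

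**Index Terms**—Newton Lavrentiev method, global convergence, monotone operator, ill-posed problems, balancing principle, lower bounds.

## I. INTRODUCTION

This paper concerns the cost of solving the ill-posed operator equation

$$F(x)=f \tag{1}$$

from a poor initial guess $x_0$. Here $X$ is a real Hilbert space, $D(F)\subseteq X$ is open and convex, and $F:D(F)\to X$ is Fréchet differentiable and monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for $x,y\in D(F)$. We suppose that (1) has a solution $\hat x$ with $\|x_0-\hat x\|\le\rho$, where $\rho>0$, and that the data $f^\delta$ satisfy $\|f-f^\delta\|\le\delta$.

Lavrentiev regularization (see [12], [19]) adds the term $\alpha(x-x_0)$, $\alpha>0$, to the operator. Its finite dimensional realization is

$$P_h[F(x)+\alpha(x-x_0)]=P_hf^\delta,\qquad x\in R(P_h), \tag{2}$$

where $P_h$ is an orthogonal projection of finite rank. This equation is nonlinear, and its conditioning deteriorates as $\alpha\to0$. We measure the cost of solving it in *evaluations*. One evaluation supplies $F$ and $F'$ at one point.

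In [8], George and Pareth applied a two step Newton method to (2) under a range invariance condition with constant $k_0$. Their main convergence result [8, Theorem 3] gives convergence of order four, under hypotheses which force $k_0\rho<2/3$. They obtained order optimal error bounds by solving (2) along a geometric sequence of parameters and using the balancing principle of [17], [18]. Later work weakened the Lipschitz type hypotheses [1] and raised the order to five [9]. The results of this kind known to us require a good initial guess.

Globally convergent Newton methods are known in other settings. For monotone operators with Lipschitz derivative, the bounds in [15], and the recent optimal bounds in [13], [20], grow like a power of the inverse tolerance. In [14], Marteau-Ferey, Bach and Rudi followed the regularization path for the gradient of a generalized self-concordant convex function. With $\kappa$ denoting the analogue of $k_0\rho$, their first phase takes $O((1+\kappa)\ln(1/\alpha))$ steps. For such convex problems, acceleration gives $\kappa^{2/3}$ times logarithms of the accuracy in function values [5], [7]. None of these bounds controls the distance to the solution of (2) by a number of steps independent of $\alpha$.

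We assume the condition of [8] only for nearby points, and require $D(F)$ to contain a ball specified in Section II. We prove the following.

1. For every $\rho$, a continuation rule reaches the region of quartic convergence in at most $400k_0^2(\rho+1)^2$ evaluations, provided that $\alpha$ dominates the noise and discretization levels (Theorem 1 and Remark 1).
2. For sufficiently small noise and discretization errors, the adaptive choice of the parameter costs only $\log_2\ln(1/\delta)+O(1)$ further evaluations. It gives the rate of [8], plus the unavoidable projection error (Theorem 3).
3. For large $k_0\rho$, every deterministic method whose count is uniform in $\alpha$ and in the dimension needs at least $c(k_0\rho)^2/\ln^2(k_0\rho)$ evaluations (Theorem 4). The order four per two evaluations is also optimal (Theorem 5).

For the smaller class in which the condition holds for all pairs of points, as in [8], our lower bound is $c\,k_0\rho/\sqrt{\ln(k_0\rho)}$. We do not determine the exact exponent for that class.

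Several ingredients are known. The Newton step with a varying parameter is that of iterative regularization (cf. [3]), and the closest continuation scheme is that of [14]. The local analysis is of the affine covariant type described in [6]. Inequality (8) below is a weighted form of one used by Halpern [11]. Counting steps of fixed length against a squared distance is familiar from proximal methods [7], [10]. The lower bounds use the resisting oracle technique of [16] (see also [2]). Their new ingredient is a chain of equations that is both monotone and range invariant, with a constant independent of its length.

Section II introduces the method and proves its convergence. Section III contains the error bounds and the parameter choice, and Section IV the algorithm. Section V gives the examples and lower bounds, and Section VI concludes the paper.

## II. THE METHOD AND ITS CONVERGENCE

Write $P=P_h$, $V=R(P_h)$ and $u_0=Px_0$. Let $\epsilon_h$ be a known number such that

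$$\|F'(x)(I-P)\|\le\epsilon_h\qquad\forall x\in D(F),$$

and put $\pi_h:=\|(I-P)\hat x\|$.

### A. Projection Method

For $\beta>0$ and $u\in V\cap D(F)$ define

$$G_\beta(u):=P[F(u)-f^\delta]+\beta(u-u_0),$$

$$R_\beta(u):=(PF'(u)+\beta I)|_V,\qquad d_\beta(u):=R_\beta(u)^{-1}G_\beta(u).$$

The inverse exists by Lemma 1 below. Equation (2) reads $G_\alpha(x)=0$. Given $\alpha>0$ and a constant $K>0$, put

$$\beta_0:=\max\{\alpha,\ 25K\|P[F(u_0)-f^\delta]\|\}$$

and iterate

$$u_{n+1}=u_n-d_{\beta_{n+1}}(u_n),\qquad n\ge0. \tag{3}$$

The parameter is selected by the length of the step:

- **(i)** if $K\|d_\alpha(u_n)\|\le\frac14$, take $\beta_{n+1}=\alpha$;
- **(ii)** otherwise take any $\beta_{n+1}\in(\alpha,\beta_n)$ with $\frac15\le K\|d_{\beta_{n+1}}(u_n)\|\le\frac14$.

Each step uses one evaluation, since $F(u_n)$ and $F'(u_n)$ determine $d_\beta(u_n)$ for all $\beta$. Two consecutive steps of type (i) form one step of the method of [8].

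The analysis rests on the following assumption.

**Assumption 1:** There is $k_0>0$ such that, for all $x,u\in D(F)$ with $k_0\|x-u\|\le1$ and all $v\in X$, there is $\Phi(x,u,v)\in X$ with

$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad \|\Phi(x,u,v)\|\le k_0\|v\|\,\|x-u\|.$$

In [8] this is required for all $x,u\in D(F)$, which is strictly stronger. For example, $F(x)=(i^{-1}\tanh x_i)_{i\ge1}$ on $\ell^2$ satisfies Assumption 1 with $k_0=4$, but satisfies the condition for all pairs with no constant. Note that Assumption 1 implies the continuity of $F'$.

Throughout this section Assumption 1 is in force, and we put

$$r:=\rho+\frac{\delta+\epsilon_h\pi_h}{\alpha}.$$

We also suppose that

$$K\ge k_0\Big(1+\frac{\epsilon_h}{\alpha}\Big),\qquad \{x:\|x-P\hat x\|\le r+1/K\}\subseteq D(F). \tag{4}$$

The inclusion is a slight enlargement of the usual ball condition for solvability of the regularized equation [19], and is automatic if $D(F)=X$. The iteration uses neither $\rho$ nor $r$.

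**Lemma 1:** Let $u\in V\cap D(F)$ and $\beta>0$. Then $\|R_\beta(u)^{-1}\|\le1/\beta$. If $k_0(1+\epsilon_h/\beta)\le K$, $x\in D(F)$ and $K\|x-u\|\le1$, then

$$\|R_\beta(u)^{-1}P[F'(x)-F'(u)]\|\le K\|x-u\|, \tag{5}$$

$$\|R_\beta(u)^{-1}P[F(x)-F(u)-F'(u)(x-u)]\|\le\tfrac K2\|x-u\|^2. \tag{6}$$

**Proof.** Monotonicity gives $\langle F'(u)v,v\rangle\ge0$. Hence

$$\|R_\beta(u)v\|^2\ge\|PF'(u)v\|^2+\beta^2\|v\|^2,\qquad v\in V.$$

This proves the first assertion. Since $R_\beta(u)$ commutes with $PF'(u)|_V$, it also gives $\|R_\beta(u)^{-1}PF'(u)P\|\le1$. Therefore, as in [8, Lemma 1],

$$\|R_\beta(u)^{-1}PF'(u)\|\le1+\epsilon_h/\beta .$$

Assumption 1 now yields (5), and (6) follows by integration along the segment from $u$ to $x$. ∎

**Lemma 2:** For every $\beta\ge\alpha$, the map $G_\beta$ has a unique zero $z_\beta\in V\cap D(F)$, and

$$\|z_\beta-P\hat x\|\le r,\qquad\|z_\beta-u_0\|\le r. \tag{7}$$

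For $\beta>\beta'\ge\alpha$,

$$\|z_{\beta'}-z_\beta\|^2\le\frac{\beta-\beta'}{\beta+\beta'}\Big(\|z_{\beta'}-u_0\|^2-\|z_\beta-u_0\|^2\Big). \tag{8}$$

**Proof.** Let $g=P[F(P\hat x)-f^\delta]$ and $c=u_0-g/\beta$. Integrating $F'$ from $\hat x$ to $P\hat x$ gives $\|g\|\le\delta+\epsilon_h\pi_h$, so $\|c-P\hat x\|\le r$. By monotonicity,

$$\langle G_\beta(x),x-P\hat x\rangle\ge\beta\langle x-c,x-P\hat x\rangle,\qquad x\in V\cap D(F).$$

The right side is nonnegative on the sphere $\|x-P\hat x\|=r$. Brouwer's theorem therefore gives a zero $z_\beta$ in the corresponding closed ball. It is unique because $G_\beta$ is strongly monotone.

At $x=z_\beta$ the displayed inequality says that

$$\|z_\beta-\tfrac12(c+P\hat x)\|\le\tfrac12\|c-P\hat x\|\le r/2.$$

Since $\|\frac12(c+P\hat x)-u_0\|\le\frac12(\|g\|/\beta+\rho)\le r/2$, we obtain (7).

Next put $y=z_\beta-u_0$ and $y'=z_{\beta'}-u_0$. Subtracting the two equations and using monotonicity, we get

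$$0\ge2\langle\beta y-\beta'y',y-y'\rangle=(\beta+\beta')\|y-y'\|^2+(\beta-\beta')(\|y\|^2-\|y'\|^2).$$

This is (8). ∎

**Lemma 3:** Let $\beta\ge\alpha$, and let $v_0\in V$ satisfy $\|v_0-P\hat x\|\le r+\frac1{2K}$ and $K\|d_\beta(v_0)\|\le\frac14$. Then the iterates $v_{j+1}=v_j-d_\beta(v_j)$ remain in $D(F)$. The numbers $t_j:=K\|d_\beta(v_j)\|$ satisfy

$$t_{j+1}\le\tfrac58t_j^2,\qquad K\|v_j-z_\beta\|\le\tfrac65t_j,\qquad j\ge0. \tag{9}$$

**Proof.** Suppose that $t_j\le\frac14$ and $v_j,v_{j+1}\in D(F)$. By the definition of the step,

$$G_\beta(v_{j+1})=P[F(v_{j+1})-F(v_j)-F'(v_j)(v_{j+1}-v_j)].$$

Thus (6) gives $K\|R_\beta(v_j)^{-1}G_\beta(v_{j+1})\|\le t_j^2/2$. By (5) with $u=v_{j+1}$ and $x=v_j$,

$$\|R_\beta(v_{j+1})^{-1}R_\beta(v_j)\|\le1+t_j\le\tfrac54 .$$

Hence $t_{j+1}\le\frac58t_j^2\le\frac5{32}t_j$.

As long as these inequalities hold, the step lengths sum to at most $\frac{32}{27}\cdot\frac1{4K}<\frac1{2K}$. By induction all iterates lie in the closed ball in (4), and they converge to a point $v$ of that ball with

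$$K\|v_j-v\|\le\tfrac{32}{27}t_j\le\tfrac65t_j.$$

Finally, $G_\beta(v_j)=R_\beta(v_j)d_\beta(v_j)\to0$ by continuity of $F'$. So $v=z_\beta$. ∎

We can now prove the main result.

**THEOREM 1:** Let Assumption 1 and (4) hold. Then iteration (3) is well defined. There is an integer $m\ge0$ such that the first $m$ steps are of type (ii) and all later steps are of type (i). It satisfies

$$m\le\min\Big\{100K^2r^2,\ \ 8Kr\sqrt{\ln(\beta_0/\alpha)}\Big\}. \tag{10}$$

The iterates converge to the solution $z_\alpha$ of (2), and

$$\|u_{m+j}-z_\alpha\|\le\frac2K\,6^{-2^j},\qquad j\ge0. \tag{11}$$

In particular, $\|u_{m+2n}-z_\alpha\|\le(2/K)e^{-\gamma4^n}$ with $\gamma=\ln6$.

**Proof.** We show by induction that $\beta_n\ge\alpha$ and

$$K\|d_{\beta_n}(u_n)\|\le\tfrac1{25},\qquad K\|u_n-z_{\beta_n}\|\le\tfrac1{20}. \tag{12}$$

For $n=0$ the first inequality follows from Lemma 1 and the definition of $\beta_0$. The second follows from Lemma 3, since $\|u_0-P\hat x\|\le\rho$ and $\frac65\cdot\frac1{25}<\frac1{20}$.

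Assume (12) for some $n$. If (i) does not apply, the continuous function $\beta\mapsto K\|d_\beta(u_n)\|$ exceeds $\frac14$ at $\alpha$ and is at most $\frac1{25}$ at $\beta_n$. So $\beta_n>\alpha$, and a parameter as in (ii) exists.

In both cases $K\|d_{\beta_{n+1}}(u_n)\|\le\frac14$. Also $\|u_n-P\hat x\|\le r+\frac1{20K}$ by (7) and (12). Lemma 3, with $v_0=u_n$ and $\beta=\beta_{n+1}$, gives

$$K\|d_{\beta_{n+1}}(u_{n+1})\|\le\tfrac5{128}<\tfrac1{25},\qquad K\|u_{n+1}-z_{\beta_{n+1}}\|<\tfrac1{20}.$$

This completes the induction. It also shows that a step of type (i) is always followed by another.

Suppose that steps $0,\dots,m-1$ are of type (ii). For $n<m$, rule (ii) and (12) give

$$K\|z_{\beta_{n+1}}-z_{\beta_n}\|\ge\tfrac15-\tfrac2{20}=\tfrac1{10}.$$

Put

$$\lambda_n=\frac{\beta_n-\beta_{n+1}}{\beta_n+\beta_{n+1}}=\tanh\Big(\frac12\ln\frac{\beta_n}{\beta_{n+1}}\Big),\qquad \Delta_n=\|z_{\beta_{n+1}}-u_0\|^2-\|z_{\beta_n}-u_0\|^2.$$

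By (8) we have $\Delta_n\ge0$, and by (7) we have $\sum_{n<m}\Delta_n\le r^2$. Moreover,

$$\sum_{n<m}\lambda_n\le\min\{m,\tfrac12\ln(\beta_0/\alpha)\}.$$

Using (8) and the Cauchy–Schwarz inequality, we find

$$\frac m{10K}\le\sum_{n<m}\sqrt{\lambda_n\Delta_n}\le r\sqrt{\min\{m,\tfrac12\ln(\beta_0/\alpha)\}} .$$

So the number of steps of type (ii) is finite and obeys (10).

Finally apply Lemma 3 with $v_0=u_m$ and $\beta=\alpha$. By (9), $\frac58t_j\le(5/32)^{2^j}\le6^{-2^j}$. Hence $K\|u_{m+j}-z_\alpha\|\le\frac{48}{25}6^{-2^j}$, which proves (11). ∎

**Remark 1:** If $\alpha\ge\delta+\epsilon_h\max\{1,\pi_h\}$, one may take $K=2k_0$, and $r\le\rho+1$. Then $m\le400k_0^2(\rho+1)^2$. In general, an accuracy $\tau\le1/(3K)$ is reached with at most

$$100K^2r^2+\Big\lceil\log_2\log_6\frac2{K\tau}\Big\rceil \tag{13}$$

evaluations.

## III. ERROR BOUNDS UNDER SOURCE CONDITIONS

We now estimate the distance to $\hat x$, again without restricting $k_0\rho$. In this section Assumption 1 holds, and

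$$\delta>0,\qquad\eta:=\delta+\epsilon_h\le1,\qquad K\ge2k_0. \tag{14}$$

Thus (5) and (6) are available for all $\beta\ge\eta$. Let $A=F'(\hat x)$ and

$$\omega(\beta):=\|\beta(A+\beta I)^{-1}(x_0-\hat x)\|,\qquad E(\beta):=\omega(\beta)+\frac\delta\beta+\pi_h .$$

The function $\omega$ is nondecreasing. Indeed, for $\beta'<\beta$ and $s=\beta'/\beta$,

$$\beta'(A+\beta'I)^{-1}=\big[sI+(1-s)\beta'(A+\beta'I)^{-1}\big]\,\beta(A+\beta I)^{-1},$$

and the operator in brackets has norm at most one.

A source condition is needed only to convert bounds in terms of $E$ into rates.

**Assumption 2:** There are $c_\varphi>0$ and a continuous, strictly increasing function $\varphi:(0,1]\to(0,\infty)$ with $\varphi(0+)=0$ such that $\omega(\beta)\le c_\varphi\varphi(\beta)$ for $0<\beta\le1$.

For self-adjoint $A$, this follows from the source condition $x_0-\hat x=\varphi(A)v$, $\|v\|\le1$, of [8] and the usual qualification inequality $\sup_\lambda\beta\varphi(\lambda)/(\lambda+\beta)\le c_\varphi\varphi(\beta)$.

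**Proposition 1:** Let $u\in V\cap D(F)$, $K\|u-\hat x\|\le1$ and $\beta\ge\eta$. Then

$$\|u-d_\beta(u)-P\hat x\|\le\frac K2\|u-\hat x\|^2+\pi_h+\frac\delta\beta+3\omega(\beta). \tag{15}$$

**Proof.** Write $S=F'(u)$, $R=R_\beta(u)$ and $w=u-d_\beta(u)$. Direct substitution gives

$$R(w-P\hat x)=P[F(\hat x)-F(u)-S(\hat x-u)]+PS(I-P)\hat x+P(f^\delta-f)+\beta P(x_0-\hat x).$$

Apply $R^{-1}$. By Lemma 1 and $\epsilon_h\le\beta$, the first three terms contribute at most $\frac K2\|u-\hat x\|^2$, $\pi_h$ and $\delta/\beta$, respectively.

For the last term put $\xi=\beta(A+\beta I)^{-1}(x_0-\hat x)$. Then

$$\beta P(x_0-\hat x)=P(A+\beta I)\xi=RP\xi+PS(I-P)\xi+P(A-S)\xi .$$

By Lemma 1 its contribution is at most

$$(1+\epsilon_h/\beta+K\|u-\hat x\|)\,\|\xi\|\le3\omega(\beta).\qquad∎$$

**THEOREM 2:** Let Assumption 1, (4) and (14) hold, and let $\alpha\ge\eta$. If $KE(\alpha)\le\frac1{12}$, then

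$$\|z_\alpha-\hat x\|\le4E(\alpha),\qquad\|u_{m+j}-\hat x\|\le4E(\alpha)+\frac2K6^{-2^j}\quad(j\ge0).$$

**Proof.** Take $u=P\hat x$ in (15). Since $K\pi_h\le\frac1{12}$,

$$\|d_\alpha(P\hat x)\|\le\tfrac{25}{24}\pi_h+\delta/\alpha+3\omega(\alpha)\le3E(\alpha)\le\frac1{4K}.$$

Lemma 3 with $v_0=P\hat x$ now gives

$$\|z_\alpha-\hat x\|\le\pi_h+\tfrac65\big(\tfrac{25}{24}\pi_h+\delta/\alpha+3\omega(\alpha)\big)\le4E(\alpha).$$

The second estimate follows from (11). ∎

The term $\pi_h$ does not appear in the final estimates of [8]. It cannot be omitted here, since every element of $V$ has distance at least $\pi_h$ from $\hat x$.

### A. A priori choice of the parameter

Let Assumption 2 hold, and put $\psi(\lambda):=\lambda\varphi^{-1}(\lambda)$. For small $\eta$, the equation $\alpha\varphi(\alpha)=\eta$ has a solution $\alpha_\eta\in[\eta,1]$, and $\varphi(\alpha_\eta)=\psi^{-1}(\eta)$. Hence

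$$E(\alpha_\eta)\le(c_\varphi+1)\psi^{-1}(\eta)+\pi_h . \tag{16}$$

If (4) holds for $\alpha_\eta$ and if $\eta,\pi_h$ are sufficiently small, Theorem 2 therefore gives

$$\|z_{\alpha_\eta}-\hat x\|=O(\psi^{-1}(\delta+\epsilon_h)+\pi_h).$$

### B. An adaptive choice of the parameter

We apply the balancing principle of [17] inside each Newton step, so that all candidate parameters share one evaluation. For its use as a stopping rule for regularized Newton methods, see [4]. Let

$$\alpha_i:=2^i\eta,\qquad 0\le i\le L:=\lfloor\log_2(1/\eta)\rfloor .$$

Run (3) with $\alpha=\sqrt\eta$, and put $y_0:=u_{m+2}$. Given $y_j$, define

$$\begin{aligned}
w_i&:=y_j-d_{\alpha_i}(y_j),\qquad 0\le i\le L,\\
k&:=\max\{i:\ \|w_i-w_l\|\le4\delta/\alpha_l\ \text{ for } l=0,\dots,i\},\\
y_{j+1}&:=w_k .
\end{aligned} \tag{17}$$

Stop at

$$J:=\Big\lceil\log_2\log_2\max\Big\{2,\frac1{12K\delta}\Big\}\Big\rceil .$$

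**THEOREM 3:** Let Assumption 1 and (14) hold, let $\pi_h\le1$, and let $D(F)$ contain the closed ball with centre $P\hat x$ and radius $\rho+\sqrt\eta+1/K$. Suppose that

$$KE(\sqrt\eta)\le\tfrac1{1728}. \tag{18}$$

Then $y_J$ is well defined, is computed with at most

$$100K^2(\rho+\sqrt\eta)^2+2+J$$

evaluations, and satisfies

$$\|y_J-\hat x\|\le72\min_{\eta\le\beta\le1}E(\beta). \tag{19}$$

Under Assumption 2, for fixed $K$, condition (18) holds whenever $\eta$ and $\pi_h$ are sufficiently small, and

$$\|y_J-\hat x\|=O\big(\psi^{-1}(\delta+\epsilon_h)+\pi_h\big).$$

**Proof.** For $\alpha=\sqrt\eta$ we have $r\le\rho+\sqrt\eta$, and (4) holds. So the count follows from Theorem 1. Let $E_*$ be the minimum in (19), and put $e_j=\|y_j-\hat x\|$. By Theorem 2,

$$Ke_0\le\tfrac4{1728}+\tfrac1{648}<\tfrac1{24}.$$

Suppose that $Ke_j\le\frac1{24}$. Then $\|y_j-P\hat x\|\le e_j$, so $y_j\in D(F)$. By (15),

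$$\|w_i-\hat x\|\le D_i+\frac\delta{\alpha_i},\qquad D_i:=2\pi_h+3\omega(\alpha_i)+\frac K2e_j^2,$$

and $D_i$ is nondecreasing in $i$. We claim that

$$e_{j+1}\le12\max\{D_i,\delta/\alpha_i\},\qquad 0\le i\le L. \tag{20}$$

If $D_0>\delta/\alpha_0$, comparison of $w_k$ with $w_0$ gives $e_{j+1}\le5\delta/\alpha_0+D_0\le6D_0$, and (20) follows.

Otherwise let $l$ be the largest index with $D_l\le\delta/\alpha_l$. For $i\le l$ we have $\|w_i-\hat x\|\le2\delta/\alpha_i$, and hence $\|w_l-w_i\|\le4\delta/\alpha_i$. Thus $k\ge l$, and comparison of $w_k$ with $w_l$ gives $e_{j+1}\le6\delta/\alpha_l$. If $i\le l$, then $\delta/\alpha_l\le\delta/\alpha_i$. If $i>l$, then

$$\delta/\alpha_l=2\delta/\alpha_{l+1}<2D_{l+1}\le2D_i.$$

This proves (20).

Take $\beta\in[\eta,1]$ with $E(\beta)=E_*$, and choose $i$ with $\alpha_i\le\beta<2\alpha_i$. Then (20) gives

$$e_{j+1}\le36E_*+6Ke_j^2\le\max\{72E_*,\,12Ke_j^2\}.$$

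Put $s_j=12Ke_j$ and $s_*=864KE_*$. We have $s_0\le\frac12$, and $s_*\le\frac12$ by (18). We have shown that $s_j\le\frac12$ implies $s_{j+1}\le\max\{s_*,s_j^2\}$. By induction all $y_j$ are defined, and

$$s_j\le\max\{s_*,2^{-2^j}\}\le\tfrac12 .$$

The choice of $J$ gives $e_J\le\max\{72E_*,\delta\}$. Since $E_*\ge\delta$, this is (19).

Under Assumption 2,

$$E(\sqrt\eta)\le c_\varphi\varphi(\sqrt\eta)+\sqrt\eta+\pi_h,$$

which tends to zero with $\eta$ and $\pi_h$. The rate follows from (16). ∎

For comparison, suppose that $\varphi$ is a power and the grid starts near $\delta+\epsilon_h$. The algorithm of [8] then solves a number of nonlinear equations of order $\ln(1/\eta)$.

## IV. IMPLEMENTATION OF ADAPTIVE CHOICE RULE

The method needs $\delta$, $\epsilon_h$ and an upper bound for $k_0$. It does not need $\rho$ or $\varphi$.

A parameter satisfying (ii) can be found by bisection in $\ln\beta$ on $[\alpha,\beta_n]$. Differentiation gives

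$$\frac{\partial d_\beta(u_n)}{\partial\ln\beta}=\beta R_\beta(u_n)^{-1}\big(u_n-u_0-d_\beta(u_n)\big).$$

By Lemma 1, (7) and (12), the quantity $K\|d_\beta(u_n)\|$ changes at a rate of at most $1+Kr$ in $\ln\beta$ while it lies in $[\frac15,\frac14]$. A bracket with end values above $\frac14$ and below $\frac15$ therefore has logarithmic length at least $1/(20(1+Kr))$. So bisection ends after at most

$$1+\log_2\big(20(1+Kr)\ln(\beta_0/\alpha)\big)$$

trials.

These trials, like the candidates in (17), require linear solves but no new evaluations. Within one step, the matrices in an orthonormal basis of $V$ differ only by multiples of the identity. If $d=\dim V$, one Hessenberg reduction costs $O(d^3)$ operations, after which each solve costs $O(d^2)$.

### A. Algorithm

1. Set $K=2k_0$, $\eta=\delta+\epsilon_h$, $\alpha=\sqrt\eta$ and $u_0=P_hx_0$.
2. Apply (3) until two steps of type (i) have been made. Call the result $y_0$.
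3. For $j=0,\dots,J-1$, evaluate $F$ and $F'$ at $y_j$, and compute $y_{j+1}$ by (17).
4. Return $y_J$.

## V. EXAMPLES AND LOWER BOUNDS

The examples in this section are analytical. We take $X$ finite dimensional, $P_h=I$ and $\delta=0$, so that Theorem 1 applies with $K=k_0$ and $r=\rho$. The first example shows that the iteration of [8] must be modified when $k_0\rho$ is not small.

**EXAMPLE 1:** Let $X=\mathbb R$ and $F(x)=\operatorname{sgn}(x)\ln(1+|x|)$. Assumption 1 holds for all pairs with $k_0=1$. For $0<\alpha\le\frac1{20}$, the function

$$\ln(1+x)-\frac{2x}{1+x}-\alpha x$$

is negative at $1$ and positive at $9$. Let $x_0\in(1,9)$ be a zero of it, and take $f=-\alpha x_0$. Then $|x_0-\hat x|<10$. The function $G_\alpha(x)=F(x)+\alpha x$ is odd, and $d_\alpha(x_0)=2x_0$. Newton's method therefore alternates between $x_0$ and $-x_0$, and the two step method stays at $x_0$, although $z_\alpha=0$.

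By a *method with $n$ evaluations* we mean any deterministic procedure of the following kind. It is given $X,x_0,f,\alpha,k_0$ and $\rho$. It chooses points $\zeta_1,\dots,\zeta_n\in X$ successively, receives $F(\zeta_j)$ and $F'(\zeta_j)$ after each choice, and returns a point $\zeta_{n+1}$. Its computations are unrestricted.

**EXAMPLE 2:** Let $N\ge4$. Consider the two choices

- **(a)** $T=\ln(2N+1)$ and $p(t)=e^{\bar t}$;
- **(b)** $T=4\sqrt{N\ln N}$ and $p(t)=1+\bar t$,

where $\bar t=\min\{\max\{t,0\},T\}$. Put

$$a(t)=\int_0^tp(s)\,ds,\qquad b(t)=\int_0^t\frac{ds}{p(s)},\qquad\sigma=a-b,$$

and let $M=p(T)$ and $\nu=1/(4M^2)$.

Let $X=X_1\oplus\dots\oplus X_N$ be an orthogonal sum, and let $W$ be multiplication by $\nu^i$ on $X_i$. Choose unit vectors $e_i\in X_i$, and set $e_{N+1}=0$. With $t_i=\langle x,e_i\rangle$, define

$$\Psi(x)=x+\sum_{i=1}^N\big[(a(t_i)-t_i)e_i-\sigma(t_i)e_{i+1}\big], \tag{21}$$

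$$F=W\Psi,\qquad f=a(T)We_1,\qquad x_0=0.$$

Each block passes its right hand side on to the next, reduced by the loss $b$. The weights $W$ make the chain monotone. The relation $b'=1/a'$ keeps $k_0$ independent of $N$.

**Lemma 4:** For every choice of the vectors $e_i$, the following hold.

1. $F$ is strongly monotone with constant $\mu=\nu^N/2$.
2. In case (a), Assumption 1 holds with $k_0=6$. In case (b), it holds with $k_0=3$ for all pairs $x,u\in X$.
3. The solution of (1) is $\hat x=\sum_i\hat t_ie_i$, with $T/2\le\hat t_i\le T$.

**Proof.** 1) Write $v_i=\langle v,e_i\rangle$. Since $p\ge1$ and $0\le\sigma'\le M$,

$$\begin{aligned}
\langle F'(x)v,v\rangle&\ge\langle Wv,v\rangle-M\sum_{i<N}\nu^{i+1}|v_iv_{i+1}|\\
&\ge(1-M\sqrt\nu)\langle Wv,v\rangle\ge\mu\|v\|^2 .
\end{aligned}$$

2) Put $p_i=p(\langle x,e_i\rangle)$ and $q_i=p(\langle u,e_i\rangle)$. The operator $\Psi'(x)$ is the identity on the orthogonal complement of the $e_i$, and

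$$\Psi'(x)e_i=p_i\big[e_i-(1-p_i^{-2})e_{i+1}\big].$$

In particular it is invertible. The vectors $g_i=\Psi'(u)^{-1}e_i$ satisfy

$$g_i=q_i^{-1}e_i+(1-q_i^{-2})g_{i+1},\qquad g_{N+1}=0.$$

Since $g_{i+1}\perp e_i$, backward induction gives

$$\|g_i\|^2=q_i^{-2}+(1-q_i^{-2})^2\|g_{i+1}\|^2\le1 .$$

The same recursion yields

$$\big[\Psi'(u)^{-1}\Psi'(x)-I\big]e_i=\Big(\frac{p_i}{q_i}-1\Big)e_i+p_i(p_i^{-2}-q_i^{-2})g_{i+1}.$$

Here

$$p_i|p_i^{-2}-q_i^{-2}|=\Big|\frac{p_i}{q_i}-1\Big|\Big(\frac1{p_i}+\frac1{q_i}\Big)\le2\Big|\frac{p_i}{q_i}-1\Big| .$$

Thus $\Phi:=[\Psi'(u)^{-1}\Psi'(x)-I]v$ satisfies $F'(u)\Phi=[F'(x)-F'(u)]v$ and

$$\|\Phi\|\le3\sum_i|v_i|\,|p_i/q_i-1| .$$

In case (a), $|p_i/q_i-1|\le2|\langle x-u,e_i\rangle|$ whenever $\|x-u\|\le1$. In case (b), $|p_i/q_i-1|\le|\langle x-u,e_i\rangle|$ for all $x,u$. The Cauchy–Schwarz inequality gives the assertion.

3) The function $a$ is a convex increasing bijection of $\mathbb R$ with $a(0)=0$. Define

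$$\hat t_1=T,\qquad a(\hat t_{i+1})=\sigma(\hat t_i)=a(\hat t_i)-b(\hat t_i).$$

Then $\Psi(\sum_i\hat t_ie_i)=a(T)e_1$, so this point is the solution. Since $0\le\sigma\le a$ on $[0,\infty)$, all $\hat t_i$ lie in $[0,T]$.

In case (a), $a(T)=2N$ and $b(T)\le1$. In case (b), $a(T)\ge8N\ln N$ and $b(T)=\ln(1+T)\le4\ln N$. In both cases

$$a(\hat t_i)\ge a(T)-Nb(T)\ge\tfrac12a(T)\ge a(T/2).$$

Hence $\hat t_i\ge T/2$. ∎

**THEOREM 4:** Let $n\ge1$, $N=2n+2$ and $X=\mathbb R^{N(n+2)}$. Consider either of the following classes of problems, with $F:X\to X$ monotone and $\|x_0-\hat x\|\le\rho$:

- **(a)** Assumption 1 holds with $k_0=6$, and $\rho=\sqrt N\ln(2N+1)$;
- **(b)** Assumption 1 holds for all pairs with $k_0=3$, and $\rho=4N\sqrt{\ln N}$.

There is $\alpha^*>0$, depending only on $n$, with the following property. For every $\alpha\in(0,\alpha^*]$ and every method with $n$ evaluations, the class contains a problem for which

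$$\|\zeta_{n+1}-z_\alpha\|>\rho/3\qquad\text{and}\qquad\|\zeta_{n+1}-\hat x\|>\rho/3 .$$

**Proof.** Use the corresponding case of Example 2, with $\dim X_i=n+2$. Then $\rho=T\sqrt N$, and by Lemma 4 every choice of the $e_i$ gives a problem in the class. Fix $e_1$, and hence $f$.

Suppose that a point $\zeta$ is orthogonal to $e_{j+1},\dots,e_N$. Since $a(0)=\sigma(0)=\sigma'(0)=0$ and $a'(0)=1$, the terms of (21) with $i>j$ vanish at $\zeta$ together with their derivatives. So $F(\zeta)$ and $F'(\zeta)$ are determined by $e_1,\dots,e_{j+1}$.

Now run the method. When it chooses $\zeta_j$, $1\le j\le n$, select a unit vector $e_{j+1}\in X_{j+1}$ orthogonal to $\zeta_1,\dots,\zeta_j$. Answer by using only the terms $i\le j$ of the sum in (21). When the method returns $\zeta_{n+1}$, select the remaining vectors $e_{n+2},\dots,e_N$ orthogonal to $\zeta_1,\dots,\zeta_{n+1}$. The dimension of the blocks permits these choices. By the preceding paragraph, all answers agree with the final operator $F$.

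The output is orthogonal to $N/2$ of the vectors $e_i$. Lemma 4 therefore gives

$$\|\zeta_{n+1}-\hat x\|\ge\frac T2\sqrt{\frac N2}=\frac\rho{2\sqrt2}.$$

By strong monotonicity, $\mu\|z_\alpha-\hat x\|\le\|G_\alpha(\hat x)\|\le\alpha\rho$. Since $\frac1{2\sqrt2}-\frac1{100}>\frac13$, it suffices to take $\alpha^*=\mu/100$. ∎

**Remark 2:** Replacing $F(x)$ by $\lambda F(x/\lambda)$ and $f$ by $\lambda f$ changes $(k_0,\rho)$ into $(k_0/\lambda,\lambda\rho)$. So only $\kappa=k_0\rho$ matters. Given a large $\kappa$, take the largest $n$ for which the product $k_0\rho$ in Theorem 4 is at most $\kappa$. It follows that even the accuracy $1/k_0$ requires, uniformly in $\alpha$ and in the dimension, at least

$$c\,\frac{\kappa^2}{\ln^2\kappa}\quad\text{evaluations in case (a)},\qquad c\,\frac{\kappa}{\sqrt{\ln\kappa}}\quad\text{evaluations in case (b)},$$

where $c>0$ is an absolute constant. Thus, under Assumption 1, the exponent two in (13) cannot be lowered. The parameter $\alpha^*$ is very small, and the theorem makes no claim for moderate $\alpha$, where the second bound in (10) can be better.

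The second term of (13) is sharp as well. The argument is a scalar version of a familiar type (cf. [2], [16]).

**THEOREM 5:** There is an absolute constant $c\in(0,1)$ with the following property. Let $X=\mathbb R$, $x_0=f=0$ and $0<\alpha\le\frac14$. For every method with $n$ evaluations there is a monotone $F$, satisfying Assumption 1 for all pairs with $k_0=1$ and having $|\hat x|\le1$, such that

$$|\zeta_{n+1}-z_\alpha|\ge c^{2^{n+1}}.$$

**Proof.** Fix a smooth function $\chi$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Choose $c\in(0,\frac14]$ with $c\|\chi'\|_\infty\le\frac14$ and $c\|\chi''\|_\infty\le\frac14$. Start from $H_0(x)=x$, $\xi_0=0$ and $\ell_0=1$.

When the method produces $\zeta_{j+1}$, $0\le j\le n$, put $\ell_{j+1}=c\ell_j^2$. Choose $\xi_{j+1}\in\{\xi_j-\ell_{j+1},\xi_j+\ell_{j+1}\}$ so that $|\zeta_{j+1}-\xi_{j+1}|\ge\ell_{j+1}$, and set

$$H_{j+1}(x)=H_j(x)-(\xi_{j+1}-\xi_j)\,\chi\big((x-\xi_j)/\ell_j\big).$$

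If $j<n$, answer with the value and derivative of $H_{j+1}(x)-\alpha x$ at $\zeta_{j+1}$.

Let $I_j=(\xi_j-\ell_j,\xi_j+\ell_j)$. Since $2\ell_{j+1}\le\ell_j/2$, the interval $I_{j+1}$ lies in the middle half of $I_j$. By induction, $H_j(x)=x-\xi_j$ on $I_j$, and none of $\zeta_1,\dots,\zeta_j$ lies in $I_j$. Later corrections vanish with their derivatives outside $I_j$. Hence all answers agree with

$$F(x):=H_{n+1}(x)-\alpha x.$$

The first and second derivatives of the successive corrections are nonzero only in the disjoint sets $I_j\setminus I_{j+1}$. Therefore $|H_{n+1}'-1|\le\frac14$ and $|H_{n+1}''|\le\frac14$. So $F'\ge\frac12$, and Assumption 1 holds for all pairs with $k_0=1$.

We have $z_\alpha=\xi_{n+1}$ and $|z_\alpha|\le\frac12$. Since $F(z_\alpha)=-\alpha z_\alpha$, it follows that $|\hat x|\le(1+2\alpha)|z_\alpha|\le1$. Finally,

$$|\zeta_{n+1}-z_\alpha|\ge\ell_{n+1}=c^{2^{n+1}-1}.\qquad∎$$

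An accuracy $\tau$ thus requires $\log_2\ln(1/\tau)-O(1)$ evaluations in the worst case. This matches the second term of (13), including its leading constant.

## VI. CONCLUSION

For a monotone operator that satisfies a local range invariance condition on a sufficiently large ball, the projected Lavrentiev equation can be solved by Newton steps without a good initial guess. Quartic convergence begins after at most $100K^2r^2$ evaluations. For small noise and discretization errors, balancing within the Newton steps gives the error $O(\psi^{-1}(\delta+\epsilon_h)+\pi_h)$ under a general source condition, with a doubly logarithmic number of further evaluations.

Among deterministic methods with a count uniform in $\alpha$ and in the dimension, the cost of solving the regularized equation is optimal up to a factor of order $\ln^2(k_0\rho)$. Two questions remain open: whether this logarithmic gap can be closed, and which exponent between one and two is correct when range invariance holds for all pairs of points.
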